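# Limits to the Structural Identifiability of a Decoupled Pseudo-2D Li-ion Battery Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter estimates for electrochemical battery models are meaningful only when the data determine them. Drummond and Duncan (2020) concluded that 21 parameter groups of a linearised and decoupled pseudo-2D model are structurally identifiable. Here it is shown that at most 19 combinations of these groups can be identified. The bound is attained: on an explicit open dense set, the impedance determines the 19 combinations and the series resistance up to exactly four cells. Among salt-conserving cells whose electrodes have distinct particle and charge-transfer time constants, every impedance shared by infinitely many cells is shown to come from one explicit family. Lastly, for separators with thickness of order $\delta$, pairs of cells are constructed whose separator time constants differ by a fixed factor but whose impedances differ by $O(\delta^2)$ at all frequencies. This exponent is optimal for the model when its other parameters stay in a compact set.

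## Introduction

Electrochemical models of Li-ion batteries are used to predict quantities that cannot be measured in operation, such as the depletion of electrolyte in an electrode. Two parameter sets can give the same voltage and disagree about these quantities. It is therefore useful to know exactly which cells can be told apart, and how accurate the data must be.

Bizeray et al. (2019) studied this question for the single particle model, and Kirk et al. (2023) added the double layer. Both found that the electrodes' parameters can be exchanged. Drummond and Duncan (2020) then considered a decoupled form of the Doyle-Fuller-Newman model with a three-layer electrolyte. They wrote its impedance in terms of 21 groups and concluded that the estimation problem has a unique solution. Couto et al. (2022) showed that only two electrolyte parameters are identifiable when the layers have equal volume fractions. For unequal layers, scaling redundancies were removed from related models by Jobman et al. (2015), Khalik et al. (2021), Hallemans et al. (2025) and Gümrükçüoğlu et al. (2026), the last of whom stress that this does not establish identifiability. Hallemans et al. also observed in simulations that the separator's diffusion time scale barely affects the impedance.

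This paper determines how far the conclusion of Drummond and Duncan can be taken.

- **Number of parameters (Theorem 1).** Exactly 19 combinations of the 21 groups are generically identifiable, up to four cells. The upper bound is a familiar scaling argument. The new part is that no other ambiguity exists under explicit non-coincidence conditions, without any separation of time scales.
- **Exceptions (Theorem 2).** Among salt-conserving cells with distinct particle and charge-transfer time constants, all unidentifiable cells are found. They include a cell with a completely uniform electrolyte.
- **Accuracy (Theorem 3).** Resolving the time constant of a thin separator can require impedance errors of order $\delta^2$ or less. On compact parameter sets, errors $o(\delta^2)$ suffice. The lower bound also holds for the linearised electrolyte voltages of Moura et al. (2017) and Marquis et al. (2019).

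All results concern decoupled linear models at one operating point.

## Notation

The subscripts $1,2,3$ denote the anode, separator and cathode. In formulas for an electrode $k\in\{1,3\}$, the other electrode is $l=4-k$, and $\sum_k$ runs over both electrodes. The Laplace variable is $s=z^2$, and primes mark a second cell. The current collector area is one.

If $f(z)=\sum_\mu f_\mu e^{-\mu z}$ for large $z$, over a discrete set of $\mu\ge0$, then the $\mu$ with $f_\mu\ne0$ are called the *exponents* of $f$. They and their coefficients are determined by $f$.

## 1. Problem formulation

The model consists of three uncoupled linear problems: spherical diffusion in the particles, relaxation of the overpotential in each electrode, and diffusion in the electrolyte. Apart from a series resistance $R_0$, which is not among the 21 groups, its impedance depends only on the quantities in Table 1.

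| Parameter | Definition | Meaning |
|---|---|---|
| $d_1,d_3$ | $R_{s,k}/\sqrt{D_{s,k}}$ | Root of particle time constant |
| $g_1,g_3$ | $-(dU_k/dc_s)R_{s,k}/(\mathcal Fa_{s,k}L_kD_{s,k})$ | Particle gain, replacing $\theta^k_{c_s}$ |
| $t_1,t_2,t_3$ | $L_k/\sqrt{D_{e,k}}$ | Root of electrolyte time constant |
| $\alpha_1,\alpha_3$ | $\sqrt{D_{e,k}/D_{e,2}}$ | Contrast with the separator |
| $b_1,b_3$ | $K\pi_k$ | Electrolyte gain |
| $w_1,w_3$ | $\kappa_k/(\sigma_k+\kappa_k)$ | Ionic share of conductivity |
| $R_1,R_3$ | $L_k(1/\sigma_k+1/\kappa_k)$ | Electrode resistance |
| $h_1,h_3$ | $(R_kL_kC_k^{\rm sp})^{1/2}$ | Root of double-layer time constant |
| $\lambda_1,\lambda_3$ | $\mathcal Fa_{s,k}i^*_{0,k}/(RTC_k^{\rm sp})$ | Charge-transfer rate |

*Table 1. Nineteen parameters, in the physical notation of Drummond and Duncan (2020).*

A *cell* $\theta$ is a list of these 19 parameters and $R_0$. Write $\bar w_k=1-w_k$ and $t=(t_1,t_2,t_3)$.

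**Assumption 1:** *All parameters are positive and $w_k<1$.*

**Assumption 2:** *$d_1\neq d_3$ and $\lambda_1\ne\lambda_3$.*

**Assumption 3:** *$w_1\bar w_1\neq w_3\bar w_3$, and $n\cdot t\neq0$ for every non-zero integer vector $n$ with entries of modulus at most $256$.*

Assumption 1 defines the parameter domain. The other two are used only where stated, and only for the true cell.

Let $u$ be $sK$ times the electrolyte concentration per unit current, and rescale $x$ so that layer $k$ has thickness $t_k$. With $\alpha_2=1$ and $(f_1,f_2,f_3)=(b_1,0,-b_3)$, the electrolyte equations in layer $k$ are

$$u_x=-zJ/\alpha_k,\qquad J_x=-\alpha_kz\,(u-f_k).\tag{1}$$

Both $u$ and the scaled flux $J$ are continuous, and $J=0$ at the current collectors.

A cell is called *conservative* if the salt released in one electrode equals that absorbed in the other, that is,

$$\alpha_1b_1t_1=\alpha_3b_3t_3.\tag{2}$$

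Drummond and Duncan do not impose (2). When porosities are kept in the interface fluxes, as in Marquis et al. (2019), equation (1) holds with $\alpha_k\propto\varepsilon_k\sqrt{D_{e,k}}$ and $b_k\propto1/(\varepsilon_kL_k)$. Condition (2) is then automatic.

### 1.1 Voltage expression

In each electrode, the voltage weights the states at the current collector by $w_k$ and those at the separator face by $\bar w_k$. The impedance is

$$Z=R_0+\sum_k\frac{g_k}{d_kz\coth (d_kz)-1}+\frac{F(z)}{z^2}+\sum_kR_k\frac{(1-2w_k\bar w_k)\cosh\nu_k+2w_k\bar w_k}{\nu_k\sinh\nu_k},\tag{3}$$

where $\nu_k=h_k\sqrt{z^2+\lambda_k}$ and $F$ is the weighted anode value of $u$ minus the weighted cathode value.

The two sums are the standard particle and porous electrode impedances (Bizeray et al., 2019; Ong and Newman, 1999). The closed forms printed by Drummond and Duncan subtract the two electrodes and omit the last term in the final numerator. Their differential equations and voltage expression, with one sign convention for the current, give (3). This is taken as the model.

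To find $F$, put $C_k=\cosh t_kz$ and $S_k=\sinh t_kz$. At distance $x$ from the collector of electrode $k$,

$$u=\pm(b_k-A_k\cosh zx),\qquad J=\alpha_kA_k\sinh zx,\tag{4}$$

with the plus sign in the anode. Matching across the separator gives

$$\begin{aligned}
F&=\sum_k\big[b_k-A_k(w_k+\bar w_kC_k)\big],\\
A_k\Delta&=b_k(\alpha_lC_2S_l+S_2C_l)+b_l\alpha_lS_l,\\
\Delta&=C_1S_2C_3+\alpha_1S_1C_2C_3+\alpha_3C_1C_2S_3+\alpha_1\alpha_3S_1S_2S_3.
\end{aligned}\tag{5}$$

The function $F$ is even. At $z=0$, $A_1+A_3=b_1+b_3$, so $F(0)=0$.

Now set $p_k=\alpha_k/(1+\alpha_k)$, $q_k=1-p_k$, $r_k=p_k-q_k$ and $y_k=e^{-t_kz}$. Then $F=\Phi(y_1,y_2,y_3)$, where

$$\begin{aligned}
\Phi&=b_1+b_3-D^{-1}\sum_kq_k(\bar w_k+2w_ky_k+\bar w_ky_k^2)N_k,\\
N_k&=b_k\big[1-r_ly_l^2+y_2^2(r_l-y_l^2)\big]+2b_lp_ly_2(1-y_l^2),\\
D&=(1-r_1y_1^2)(1-r_3y_3^2)-y_2^2(r_1-y_1^2)(r_3-y_3^2).
\end{aligned}\tag{6}$$

### 1.2 Indistinguishable cells

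**Definition 1.** A cell $\theta'$ is a *twin* of $\theta$ if their impedances agree for almost all $s$. Each cell counts as its own twin. The model is globally identifiable, locally identifiable or unidentifiable at $\theta$ according as $\theta$ has one, finitely many or infinitely many twins.

This is the definition used by Drummond and Duncan, applied point by point.

Two maps preserve both (2) and (3). The map $\mathsf P$ exchanges $(g_1,d_1)$ with $(g_3,d_3)$. The map $\mathsf M$ exchanges the subscripts 1 and 3 on all the other parameters.

## 2. Impedance analysis for the number of parameters

Only the sum (3) is measured, so its terms must be separated as well as inverted. Both tasks use the behaviour of $Z$ as $z\to+\infty$. Reading layer thicknesses from such exponential asymptotics is an established idea; see, for example, Ikehata (2006).

The following fact is used twice: a function that is analytic at infinity and exponentially small on the positive real axis is zero.

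### 2.1 Low-frequency term: Solid-state diffusion

Up to an exponentially small error, $Z$ equals

$$R_0+\sum_k\frac{g_k}{d_kz-1}+\frac{F(\infty)}{z^2}+\sum_k\frac{R_k(1-2w_k\bar w_k)}{h_k\sqrt{z^2+\lambda_k}}.$$

This function is analytic at infinity and meromorphic in $\operatorname{Re}z>0$, so twins share it. Its limit at infinity is $R_0$. Its poles in the half-plane are $1/d_k$, with residues $g_k/d_k$.

Under Assumption 2, the impedance therefore determines $R_0$, and the particle parameters up to $\mathsf P$.

### 2.2 Mid-frequency term: Bulk electrolyte

Suppose that $F=F'$. Writing $[\,\cdot\,]$ for the Taylor coefficients of $\Phi$, equation (6) gives, for $k\in\{1,3\}$,

$$\begin{gathered}
[y_k]=-2q_kw_kb_k,\qquad [y_k^2]=-2p_kq_k\bar w_kb_k,\qquad [y_k^3]=r_k[y_k],\\
[y_2]=-2\sum_kq_k\bar w_kp_lb_l,\qquad [y_ky_2]=-4q_kw_kp_lb_l,\qquad [y_1y_3]=0.
\end{gathered}\tag{7}$$

All three linear coefficients are negative. Hence the least positive exponent of $F$ is always $\min(t_1,t_2,t_3)$.

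Different monomials can have the same exponent. To track these coincidences, define

$$\mathcal R=\{(n,n')\in\{-2,\dots,2\}^6:\ n\cdot t+n'\cdot t'=0\},\qquad V=\mathcal R^\perp\subset\mathbb R^6 .$$

The polynomials $D$ and $D\Phi$ have degree at most two in each variable. After clearing denominators, $F=F'$ says that a finite sum of exponentials vanishes. Exponents in this sum that coincide at $(t,t')$ coincide throughout $V$. Therefore

$$\Phi(e^{-\hat tz})=\Phi'(e^{-\hat t'z})\quad\text{for all positive }(\hat t,\hat t')\in V.\tag{8}$$

Now let $\theta$ satisfy Assumption 3. Choose $m\le3$ vectors in $\mathcal R$ whose primed parts form a basis for the span of all primed parts. Choose $m$ primed coordinates on which their minor is non-zero.

Given any further vector of $\mathcal R$, Cramer's rule produces an integer combination $(n,0)$ of the $m+1$ vectors in which the further vector has a non-zero coefficient. Each entry of $n$ is a determinant of order at most four with entries of modulus at most two. By Hadamard's inequality its modulus is at most $256$. Since $n\cdot t=0$, it follows that $n=0$.

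The chosen vectors thus span $\mathcal R$. Their primed parts are independent, so every $\hat t\in\mathbb R^3$ extends to a point of $V$. In particular, points whose $\hat t$ has rationally independent entries are dense in $V$.

Take such a point near $(t,t')$. By (7), each $\hat t_k$ is an exponent of the left side of (8). It is therefore a non-negative integer combination of the entries of $\hat t'$. Those entries are then rationally independent too, and the same reasoning applies in reverse. The two triples generate the same free monoid, so they differ by a permutation. The functions $\Phi$ and $\Phi'$ differ by the same permutation of variables.

By (7), $y_2$ is the only variable whose products with both other variables have non-zero coefficients. The permutation therefore fixes the separator. Let $(\hat t,\hat t')\to(t,t')$ along a sequence with a fixed permutation. After applying $\mathsf M$ to $\theta'$ if necessary, this gives $t'=t$ and $\Phi'=\Phi$. Finally,

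$$r_k=\frac{[y_k^3]}{[y_k]},\qquad \frac{w_k}{\bar w_k}=\frac{p_k[y_k]}{[y_k^2]},\qquad b_k=-\frac{[y_k]}{2q_kw_k}.$$

Under Assumption 3, $F$ therefore determines the nine parameters $t$, $\alpha_k$, $b_k$, $w_k$ up to $\mathsf M$.

### 2.3 High-frequency term: Overpotential dynamics

Let $\theta$ satisfy Assumption 2 and let $\theta'$ be a twin. For each $\lambda>0$, define

$$H_\lambda(\xi)=\sum_{k:\lambda_k=\lambda}\frac{R_k}{h_k}\big[(1-2w_k\bar w_k)\coth h_k\xi+2w_k\bar w_k\operatorname{csch}h_k\xi\big].$$

By Section 2.1, the first two terms of (3) cancel in $Z-Z'$, leaving

$$\frac{(F-F')(z)}{z^2}+\sum_\lambda\frac{(H_\lambda-H'_\lambda)(\sqrt{z^2+\lambda})}{\sqrt{z^2+\lambda}}=0.$$

Suppose that some difference here is non-zero. Let $\mu$ be the least exponent of any of them, with coefficient $c_0$ in $F-F'$ and $c_\lambda$ in $H_\lambda-H_\lambda'$. Multiplication by $e^{\mu z}$ shows that

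$$\frac{c_0}{z^2}+\sum_\lambda c_\lambda\frac{e^{-\mu(\sqrt{z^2+\lambda}-z)}}{\sqrt{z^2+\lambda}}$$

is exponentially small. It is analytic at infinity, so it vanishes in $\operatorname{Re}z>0$. As $z\to \mathrm i\sqrt\lambda$, only the term indexed by $\lambda$ can be unbounded. Thus every $c_\lambda$ vanishes, and then so does $c_0$, which is a contradiction.

Hence $F=F'$ and $H_\lambda=H'_\lambda$ for all $\lambda$. The non-zero functions $H_\lambda$ identify the two distinct rates, and

$$H_{\lambda_k}(\xi)=\frac{R_k}{h_k}\big[1-2w_k\bar w_k+4w_k\bar w_ke^{-h_k\xi}+O(e^{-2h_k\xi})\big].$$

Under Assumption 2, the impedance therefore determines $F$, and the two lists $(\lambda_k,h_k,R_k,w_k\bar w_k)$ up to their order.

### 2.4 Combined analysis

The 21 groups of Drummond and Duncan obey

$$\theta^{2,1}_{c_e}+\theta^{2,2}_{c_e}=\theta^{3,1}_{c_e}+\theta^{3,2}_{c_e}=K.$$

Multiplying these four groups by any positive number, and dividing $\pi_1,\pi_3$ by it, leaves Table 1 unchanged. This identity and this scaling account for the drop from 21 to 19.

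Conversely, let $\theta$ satisfy Assumptions 2 and 3. By Sections 2.1–2.3, applying $\mathsf P$ and $\mathsf M$ as needed makes any twin agree with $\theta$, except possibly for the order of the lists in Section 2.3. That order is forced, because $w_k'=w_k$ and $w_1\bar w_1\ne w_3\bar w_3$. This proves the following.

**Theorem 1.** *In terms of the 21 groups, the model is unidentifiable at every point. In terms of Table 1 and $R_0$, a cell $\theta$ satisfying Assumptions 1–3 has exactly four twins: $\theta$, $\mathsf P\theta$, $\mathsf M\theta$ and $\mathsf{PM}\theta$.*

These cells form an open dense set on which $\theta\mapsto Z$ is locally injective. By invariance of domain, $Z$ cannot be expressed through $R_0$ and fewer than 19 continuous parameter combinations. The same argument on the hypersurface (2) gives exactly 18 for conservative cells.

## 3. Conservative cells with infinitely many twins

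Assumption 3 is now dropped. Let $\theta$ be a conservative cell that satisfies Assumption 2 and has infinitely many conservative twins. By Section 2.3, they all have the same electrolyte function, denoted $F_0$.

### 3.1 The time constants take finitely many values

There are finitely many possible sets $\mathcal R$. Suppose that two twins give the same $\mathcal R$ but have $e=t''-t'\neq0$. Equation (8), which did not use Assumption 3, gives

$$F_0(z)=\Phi'(e^{-(t'+xe)z}),\qquad 0\le x\le1 .$$

Choose an index $k\in\{1,2,3\}$ maximising $|e_k|/t_k'$. Among indices with the same signed ratio $e_k/t'_k$, take one with the least $t_k'$.

If $j\in\mathbb N^3$ satisfies $j\cdot t'=t_k'$ and $j\cdot e=e_k$, then maximality confines $j$ to indices with that ratio. Minimality then makes $j$ a unit vector. The linear coefficients in (7) cannot cancel, so $t_k'+xe_k$ is an exponent of $F_0$ for all but countably many $x$. This is impossible, since $F_0$ has only countably many exponents.

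Thus $t'$ takes finitely many values. By Sections 2.1 and 2.3, so does every parameter other than $\alpha_k'$ and $b_k'$. Fix infinitely many conservative twins that differ only in these, and drop the primes. They form an infinite set $\mathcal S$ in the coordinates

$$\zeta_1=b_1t_1,\qquad\zeta_3=b_3t_3,\qquad\zeta_2=\alpha_1\zeta_1=\alpha_3\zeta_3 .$$

### 3.2 The three time constants must be equal

By (2) and (5), $A_k(0)=b_k$. To leading order at $z=0$, $u$ then falls by $t_k\zeta_kz^2/2$ across electrode $k$ and by $t_2\zeta_2z^2$ across the separator. Together with (6), this gives

$$\begin{aligned}
\ell(\zeta)&:=\lim_{z\to0}F/z^2=\tfrac12w_1t_1\zeta_1+t_2\zeta_2+\tfrac12w_3t_3\zeta_3,\\
\psi(\zeta)&:=F(\infty)=\sum_k\frac1{t_k}\Big(w_k\zeta_k+\bar w_k\frac{\zeta_k\zeta_2}{\zeta_k+\zeta_2}\Big).
\end{aligned}\tag{9}$$

These take constant positive values $\ell_0,\psi_0$ on $\mathcal S$. So $\mathcal S$ gives infinitely many points of the complex projective cubic

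$$Q(\zeta):=(\zeta_1+\zeta_2)(\zeta_3+\zeta_2)\big(\ell_0\psi(\zeta)-\psi_0\ell(\zeta)\big)=0.$$

Let $\Gamma$ be an irreducible component containing infinitely many of them.

The component $\Gamma$ is not a line. Each function $\zeta_k\zeta_2/(\zeta_k+\zeta_2)$ is concave on the positive orthant, and is affine on a segment only if $\zeta_k/\zeta_2$ is constant there. Hence $\psi$ is strictly concave on the positive part of the plane $\ell=\ell_0$. It cannot be constant between two points of $\mathcal S$.

On the line $\zeta_3=-\zeta_2$, the polynomial $Q$ is a non-zero multiple of $\zeta_2^2(\zeta_1+\zeta_2)$. Every factor of this with degree at least two vanishes at $\zeta_2=0$. Therefore $\Gamma$ passes through $(1:0:0)$.

For fixed $z>0$, the identity

$$\ell_0F(z;\zeta)=F_0(z)\ell(\zeta)\tag{10}$$

holds on $\mathcal S$. Multiplication by $\tilde\Delta=\zeta_1\zeta_3\Delta$ makes it a homogeneous polynomial equation. It therefore holds on $\Gamma$ wherever $\tilde\Delta\neq0$.

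Approach $(1:0:0)$ through other points of $\Gamma$, with $\zeta_1=1$ and $\epsilon=|\zeta_2|+|\zeta_3|\to0$. Pass to a subsequence on which $(\zeta_2,\zeta_3)/\epsilon$ converges. With $W=\zeta_2C_2S_3+\zeta_3S_2C_3$, equation (5) gives

$$\tilde\Delta=C_1W+O(\epsilon^2),\qquad A_1\tilde\Delta=W/t_1+O(\epsilon^2),\qquad A_3\tilde\Delta=O(\epsilon^2).$$

Suppose that $t_2\ne t_3$. Then $\tanh t_2z$ and $\tanh t_3z$ are linearly independent, so $W/\epsilon$ has a non-zero limit except at isolated $z$. Thus $A_1\to1/(t_1C_1)$ and $A_3\to0$, and (10) becomes

$$F_0(z)=2\ell_0t_1^{-2}(1-\operatorname{sech}t_1z).$$

The least positive exponent is $t_1$, so $t_2,t_3\ge t_1$. Also $\psi_0=2\ell_0/t_1^2$. But for $\zeta\in\mathcal S$, equation (9) gives

$$\psi_0<\sum_k\frac{w_k\zeta_k+\zeta_2}{t_k}\le\frac{w_1t_1\zeta_1+2t_2\zeta_2+w_3t_3\zeta_3}{t_1^2}=\frac{2\ell_0}{t_1^2}.$$

This contradiction shows that $t_2=t_3$. By symmetry, $t_2=t_1$.

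### 3.3 The exceptional family

Let $\tau$ be the common value of the $t_k$, and put $C=\cosh\tau z$ and $\gamma=\sqrt{p_1p_3}\in(0,1)$. Equation (5) reduces to

$$F=b_1+b_3-\frac{N(C)}{C^2-\gamma^2},\qquad N(C)=\sum_kq_k(b_kC+b_lp_l)(w_k+\bar w_kC).\tag{11}$$

Since $N(\gamma)>0$, the function $F_0$ determines $\gamma$ and both values $N(\pm\gamma)$.

Write $p_1=\gamma\vartheta$ and $p_3=\gamma/\vartheta$, where $\gamma<\vartheta<1/\gamma$. By (2), $b_k=mq_k/p_k$ for some $m>0$. Substitution gives

$$\begin{aligned}
N(\pm\gamma)&=m(1\mp\gamma)(1\pm\vartheta)\Lambda_\pm(\vartheta)/\vartheta,\\
\Lambda_\pm(\vartheta)&=\pm(1-\gamma\vartheta)(w_1\pm\gamma\bar w_1)+(\vartheta-\gamma)(w_3\pm\gamma\bar w_3).
\end{aligned}$$

For each $\vartheta$, the value $N(\gamma)$ fixes $m$. Hence $\vartheta$ takes infinitely many values on $\mathcal S$. It follows that $(1-\vartheta)\Lambda_-=c(1+\vartheta)\Lambda_+$ holds as a polynomial identity, for some constant $c$.

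Setting $\vartheta=1$ gives $c=0$, so $\Lambda_-\equiv0$. The polynomials $1-\gamma\vartheta$ and $\vartheta-\gamma$ are independent. Thus $w_k=\gamma\bar w_k$ in both electrodes, which means $\kappa_k/\sigma_k=\gamma$.

Whenever this holds, the factor $C+\gamma$ cancels in (11). Since $F(0)=0$,

$$F(z)=\beta\,\frac{\cosh\tau z-1}{\cosh\tau z-\gamma},\qquad\beta=F(\infty)>0.\tag{12}$$

For every $\vartheta\in(\gamma,1/\gamma)$, one choice of $m$ gives any prescribed $\beta$. This produces a curve of conservative cells with the same $F$.

The last sum in (3) depends on $w_k$ only through $w_k\bar w_k$, and these two products are determined by Section 2.3. Both directions of the following statement are therefore proved.

**Theorem 2.** *A conservative cell satisfying Assumptions 1 and 2 has infinitely many conservative twins if and only if, for some $\beta,\tau>0$ and $\gamma\in(0,1)$, its function $F$ is (12) and $\kappa_k/\sigma_k\in\{\gamma,1/\gamma\}$ in both electrodes. Its twins then include a curve on which*

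$$t_1=t_2=t_3,\qquad \kappa_1/\sigma_1=\kappa_3/\sigma_3=\sqrt{p_1p_3}.$$

Along this curve, the ratio $\alpha_1t_1/(\alpha_3t_3)$ of the electrodes' electrolyte capacities takes every positive value.

For example, take $\sigma_k=2\kappa_k$ and $t=(1,1,1)$. The uniform cell $(\alpha_1,\alpha_3,b_1,b_3)=(1,1,75,75)$ and the cell $(\tfrac12,3,144,24)$ both give $F=100(\cosh z-1)/(\cosh z-\tfrac12)$.

## 4. Accuracy needed for a thin separator

Separators are usually much thinner than electrodes. Let $t_2=\delta\to0$ with the other parameters fixed, and write $\|Z\|=\sup_{\omega\ne0}|Z(\mathrm i\omega)|$.

By (9), doubling $t_2$ alone changes the impedance of a conservative cell at order $\delta$. The construction below changes $t_2$ and makes compensating changes to the electrodes.

### 4.1 Moving material into the separator

Take constants $e_1,e_3$ and define

$$\rho=1+\sum_k\frac{e_k}{\alpha_k},\qquad\chi=1+\sum_k\alpha_ke_k,\qquad b_0=\frac{\alpha_3b_3e_3-\alpha_1b_1e_1}{\chi}.$$

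Provided that $\rho$, $\chi$ and the new parameters are positive, define a second cell by

$$t_k'=t_k-\delta e_k,\quad t_2'=\delta\sqrt{\rho\chi},\quad\alpha_k'=\alpha_k\sqrt{\rho/\chi},\quad b_1'=b_1+b_0,\quad b_3'=b_3-b_0,\tag{13}$$

with everything else unchanged. Rescaling $J$ and subtracting $b_0$ from $u$ leave $F'$ unchanged. The second cell may therefore be treated as (1) with the original $\alpha_1,\alpha_3$, with $\alpha_2=\sqrt{\chi/\rho}$, and with sources $(b_1,-b_0,-b_3)$.

For either cell, evaluate (4) at the *original* distance $t_k$ and call the result $(u_k,J_k)$. With $X_k=A_k\cosh t_kz$,

$$u_1=b_1-X_1,\qquad u_3=X_3-b_3,\qquad J_k=\alpha_kX_k\tanh t_kz.$$

In the second cell, $(u_3,J_3)$ is reached from $(u_1,J_1)$ by integrating (1) in three stages. These run backwards through a length $\delta e_1$ of anode, forwards through the separator, and backwards through a length $\delta e_3$ of cathode. With $\xi=\delta z$, the first-order increments of $u$ and $J$ are

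$$\begin{aligned}
-\xi(\rho-e_1/\alpha_1-e_3/\alpha_3)J_1&=-\xi J_1,\\
-\xi\big[\chi(u_1+b_0)-\alpha_1e_1(u_1-b_1)-\alpha_3e_3(u_1+b_3)\big]&=-\xi u_1 .
\end{aligned}$$

These are also the first-order increments in the first cell. The two linear systems for $(X_1,X_3)$ thus differ by $O(|\xi|^2)$ wherever the $\tanh t_kz$ are bounded. At $\xi=0$ their determinant is, up to sign, $\sum_k\alpha_k\tanh t_kz$.

Fix a small $z_0>0$. Let $\Sigma$ consist of the circle $|z|=z_0$ and the rays $\arg z=\pm\pi/4$, $|z|\ge z_0$. On $\Sigma$, the functions $\tanh t_kz$ and $\operatorname{sech}t_kz$ are bounded. The determinant is bounded away from zero, because on the rays each $\tanh t_kz$ has positive real part and tends to one.

For $z\in\Sigma$ and $|\xi|$ below a small constant $\xi_0$, it follows that $X_k=O(1)$ and $X_k'-X_k=O(|\xi|^2)$. Allowing for the displaced separator faces,

$$F'-F=\xi J_1\sum_k\frac{\bar w_ke_k}{\alpha_k}+O(|\xi|^2).\tag{14}$$

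Suppose that the sum in (14) is zero. Two ranges of $z$ remain.

On the parts of the rays where $|\xi|\ge\xi_0$, $|y_2|$ is bounded away from one. The inequality $|r_k-y_k^2|\le|1-r_ky_k^2|$ gives

$$|D|\ge(1-|r_1|)(1-|r_3|)(1-|y_2|^2).$$

So $F$ is bounded there, and likewise $F'$. Hence $(F'-F)/z^2=O(\delta^2)$ on all of $\Sigma$.

Inside the circle, $\Delta/z$ is close to $\alpha_1t_1+t_2+\alpha_3t_3$, uniformly for small $\delta$, and similarly for the second cell. Thus $(F'-F)/z^2$ is analytic there, and the maximum principle extends the bound. Altogether,

$$\sum_k\bar w_ke_k/\alpha_k=0\quad\Longrightarrow\quad\|Z'-Z\|=O(\delta^2).\tag{15}$$

### 4.2 Three voltage expressions

For the voltage (3), take $e_1=e\alpha_1\bar w_3$ and $e_3=-e\alpha_3\bar w_1$, with $e$ small and fixed. Then (15) applies, and

$$(t_2'/t_2)^2=\big(1+e(\bar w_3-\bar w_1)\big)\big(1+e(\alpha_1^2\bar w_3-\alpha_3^2\bar w_1)\big).$$

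This differs from one for a suitable $e$ unless $(\alpha_1,w_1)=(\alpha_3,w_3)$. The second cell need not be conservative.

The linearised voltage of Moura et al. (2017) uses only the collector values of $u$, which is (5) with $w_k=1$. Section 4.1 remains valid, and the condition in (15) is automatic. For a conservative cell, take $e_k=et_k$ with $e>0$. Then $b_0=0$, the second cell is conservative, and $\rho\chi$ can be any number above one.

The voltage of Marquis et al. (2019) uses electrode averages of $u$, so that $F=\sum_k[b_k-A_kS_k/(t_kz)]$. Make the same choice $e_k=et_k$. Shortening the two integrals gives, for $z\in\Sigma$ and $|\xi|\le\xi_0$,

$$(1-\delta e)F'=F-\delta e(u_1-u_3)+O(\delta|\xi|+|\xi|^2)=F+O(|\xi|^2).$$

Here $u_1-u_3=O(|\xi|)$ and $\delta\le|\xi|/z_0$ were used. The other two ranges of $z$ are treated as before, since $A_k=2y_kq_kN_k/D$ and this $F$ is also even and zero at the origin. Multiplying both $b_k'$ by $1-\delta e$ preserves (2) and again gives an error $O(\delta^2)$.

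### 4.3 Optimality of the exponent

Return to (3), and let $\delta_n\to0$. Consider two sequences of cells for which $t_2/\delta_n$ and all other parameters stay in a compact subset of the parameter domain. Suppose that $\|Z_n-Z_n'\|=o(\delta_n^2)$. Pass to a subsequence on which all parameters converge, with $t_2/\delta_n\to\tau$ and $t_2'/\delta_n\to\tau'$.

On the ray $\arg z=\pi/4$, equation (3) shows that $z^2Z-F$ is a polynomial of degree at most two in $z$ plus a uniform $O(1/|z|)$ error. Set $z=\xi/\delta_n$, with $\xi$ fixed on this ray. Then $z^2(Z_n-Z_n')\to0$. For the limiting parameters,

$$\Phi(0,e^{-\tau\xi},0)-\Phi'(0,e^{-\tau'\xi},0)$$

is therefore a pointwise limit of polynomials of degree at most two, and so is itself such a polynomial. It is bounded on the ray, so it is constant.

Since $[y_2]\neq0$ in (7), the least positive exponents of its two terms are $\tau$ and $\tau'$. Hence $\tau=\tau'$. The results of this section can now be collected.

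**Theorem 3.** *In (i) and (ii), let $t_2=\delta\to0$ with the other parameters fixed.*

*(i) For the model (3) under Assumption 1, suppose that $(\alpha_1,w_1)\ne(\alpha_3,w_3)$. There are a constant $M\neq1$ and cells with $(t_2'/t_2)^2=M$ and $\|Z'-Z\|=O(\delta^2)$. Their other parameters stay in a compact subset of the domain.*

*(ii) For a conservative cell with the collector voltage or the averaged voltage, the same holds for every $M>1$, with the second cell conservative.*

*(iii) The exponent in (i) is optimal. Consider pairs of cells of (3) for which $t_2/\delta$, $t_2'/\delta$ and all other parameters stay in a compact subset of the domain. If $\|Z'-Z\|=o(\delta^2)$ as $\delta\to0$, then $t_2'/t_2\to1$.*

In (i) and (ii), the data $(Z+Z')/2$ lie within $O(\delta^2)$ of both cells. No estimator allowing errors of that size can distinguish them, even when every frequency is measured.

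## Conclusions

The decoupled pseudo-2D model was shown to have 19 generically identifiable parameter combinations besides its series resistance, or 18 when salt is conserved, with a four-fold ambiguity. For conservative cells with distinct particle and charge-transfer time constants, all infinite ambiguities were traced to one family. The accuracy needed to resolve a thin separator's time constant in this model was found to be quadratic in its thickness, when the other parameters are unknown but confined to a compact set.

Three questions are left open: the classification when $\lambda_1=\lambda_3$, the exact number of twins when Assumption 3 fails, and the optimal exponent within the class of conservative cells.

## References

Bizeray, A.M., Kim, J.H., Duncan, S.R., and Howey, D.A. (2019). Identifiability and parameter estimation of the single particle lithium-ion battery model. *IEEE Transactions on Control Systems Technology*, 27(5), 1862–1877.

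Couto, L.D., Drummond, R., Zhang, D., Kirk, T., and Howey, D.A. (2022). Identifiability of lithium-ion battery electrolyte dynamics. In *American Control Conference*, 1087–1093.

Drummond, R. and Duncan, S.R. (2020). Structural identifiability of a pseudo-2D Li-ion battery electrochemical model. arXiv:2012.01853.

Gümrükçüoğlu, A.E., Pearson, J., Foster, J.M., and Burridge, J. (2026). Surrogate-accelerated parameterisation of physics-based Li-ion battery models. arXiv:2609.10341.

Hallemans, N., Courtier, N.E., Please, C.P., Planden, B., Dhoot, R., Timms, R., Chapman, S.J., Howey, D., and Duncan, S.R. (2025). Physics-based battery model parametrisation from impedance data. *Journal of The Electrochemical Society*, 172(6), 060507.

Ikehata, M. (2006). Travel time and heat equation. One space dimensional case II. arXiv:math/0611449.

Jobman, R., Trimboli, M.S., and Plett, G.L. (2015). Identification of lithium-ion physics-based model parameter values. *Journal of Energy Challenges and Mechanics*, 2(2), 45–55.

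Khalik, Z., Donkers, M.C.F., Sturm, J., and Bergveld, H.J. (2021). Parameter estimation of the Doyle–Fuller–Newman model for lithium-ion batteries by parameter normalization, grouping, and sensitivity analysis. *Journal of Power Sources*, 499, 229901.

Kirk, T.L., Lewis-Douglas, A., Howey, D., Please, C.P., and Chapman, S.J. (2023). Nonlinear electrochemical impedance spectroscopy for lithium-ion battery model parameterization. *Journal of The Electrochemical Society*, 170(1), 010514.

Marquis, S.G., Sulzer, V., Timms, R., Please, C.P., and Chapman, S.J. (2019). An asymptotic derivation of a single particle model with electrolyte. arXiv:1905.12553.

Moura, S.J., Argomedo, F.B., Klein, R., Mirtabatabaei, A., and Krstic, M. (2017). Battery state estimation for a single particle model with electrolyte dynamics. *IEEE Transactions on Control Systems Technology*, 25(2), 453–468.

Ong, I.J. and Newman, J. (1999). Double-layer capacitance in a dual lithium ion insertion cell. *Journal of The Electrochemical Society*, 146(12), 4360–4365.
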